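# Bilevel learning of nonlocal denoising weights without Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel problem of D'Elia, De los Reyes and Miniguano-Trujillo for learning the fidelity weight and the kernel weight of a nonlocal denoising model. The known existence theorems need an $H^1$ penalty on the first weight and a finite-dimensional space for the second. For one training pair we remove both requirements simultaneously, and we derive an optimality system with a pointwise minimum principle. For a set of nonvanishing images, the unpenalized fidelity problem is solvable for all convex continuous losses if and only if the kernels have the same degree function. With the least-squares loss it is solvable for generic ground truths, but it can be unsolvable already for two nonlocal means kernels. Finally, for data of smoothness $\alpha$, a penalty of size $\beta$ raises the optimal value by $O(\beta^{\alpha/(2+\alpha)})$ for one image and by $O(\beta^{\alpha/(2+2\alpha)})$ for a training set. Both exponents are optimal.

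## 1. Introduction

Nonlocal denoising methods restore a pixel by comparing its surroundings with other parts of the image, which makes them well suited to textures [2]. In variational form [9], they balance a fidelity term against a quadratic energy whose kernel is built from the noisy image. The result depends strongly on the fidelity weight $\lambda$ and on the weight $w$ inside the kernel. Bilevel optimization [6, 11] selects such parameters from pairs of clean and noisy images.

For nonlocal models this approach was introduced by D'Elia, De los Reyes and Miniguano-Trujillo [7]. They proved existence and derived optimality systems in two separate settings: a bounded function $\lambda$ penalized by $\frac\beta2\|\lambda\|_{H^1}^2$ with $\beta>0$, and a bounded $w$, which for existence must lie in a finite-dimensional space. The later work [12] treats a scalar $\lambda$ and finitely many kernel parameters. Davoli, Ferreira, Kreisbeck and Schönberger [5] remove box constraints on scalar parameters by relaxation, and leave spatially dependent parameters open. Holler and Kunisch [10] learn a functional weight without a penalty, but their weight enters linearly and their fractional energy space is compactly embedded in $L^2$. For total variation models, spatial weights are made compact by a Sobolev penalty [3], a prescribed modulus of continuity [15], or dyadic partitions [4].

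With an integrable kernel the energy space is $L^2$ itself. Weights and reconstructions can then oscillate together, and the weak limit of a minimizing sequence of weights need not be optimal. In this paper we determine when the penalty is actually needed. The answer depends on the *degree* $a(x)=\int\gamma(x,y)\,dy$ of the kernel $\gamma$.

- For one image, the joint problem in $(\lambda,w)$ has a solution with $\beta=0$. Here $\lambda$ may be any measurable function with values in $[0,\infty]$, and $w$ ranges over any weak-$*$ compact set of nonnegative measures (Theorem 4.2).
- For several nonvanishing images, an optimal $\lambda$ exists for every convex continuous loss if and only if the degrees coincide (Theorem 3.3). For the least-squares loss, existence is generic (Theorem 4.2) but can fail (Theorem 5.1).
- Solutions satisfy a pointwise minimum principle (Theorems 3.6 and 4.3). For one image and a fixed kernel, it is also sufficient under an explicit condition (Corollary 3.7).
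- The penalized values of [7] converge to the unpenalized one at explicit rates (Theorem 3.8), which are optimal on bounded sets of data (Theorem 5.2). For data of bounded variation they are $\beta^{1/3}$ for one image and $\beta^{1/4}$ for a training set.

Our starting point is to take weak limits of $\lambda/(\lambda+a)$ instead of $\lambda$. The same mechanism appears, for weights taking the values $0$ and $\infty$, in the homogenization of perforated domains by Pereira and Rossi [16]. The dependence of such limits on the parameter $a$ goes back to Tartar [18], and nonexistence caused by oscillating coefficients to Murat [14].

Section 2 fixes the setting. Section 3 treats the fidelity weight, and Section 4 adds the kernel weight. Section 5 contains the examples that establish sharpness.

## 2. Preliminaries on nonlocal denoising

Let $\Omega\subset\mathbb R^d$ be a bounded domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The closed $\ell^\infty$-ball of radius $r$ about the origin is $B_r$. Reconstructions and adjoint states are extended by zero outside $\Omega$, which is the volume constraint of [7, 8].

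### 2.1. Nonlocal operators

A *kernel* is a symmetric measurable function $\gamma$ on $\mathbb R^d\times\mathbb R^d$ such that, for positive constants $\varepsilon,\gamma^+,c_0$ and all $v\in L^2(\Omega)$,

$$
0\le\gamma(x,y)\le\gamma^+\mathbf 1_{B_\varepsilon}(x-y),\qquad
\|v\|_V^2:=\iint (v(x)-v(y))^2\gamma(x,y)\,dy\,dx\ge 2c_0\|v\|^2. \tag{2.1}
$$

For $x\in\Omega$ we set

$$
a(x)=\int_{\mathbb R^d}\gamma(x,y)\,dy,\qquad Kv(x)=\int_\Omega\gamma(x,y)v(y)\,dy,\qquad P=a^{-1}K,\qquad A=a-K.
$$

Then $(Av,v)=\frac12\|v\|_V^2$. Testing with indicator functions gives $c_0\le a\le a^+:=(2\varepsilon)^d\gamma^+$. The operator $K$ is self-adjoint and compact on $L^2$. The operator $P$ preserves positivity, satisfies $P1\le1$, and is bounded from $L^1$ to $L^\infty$.

**Lemma 2.1.** *For every measurable $\theta:\Omega\to[0,1]$, the inverse $R_\theta=(I-(1-\theta)P)^{-1}$ exists on $L^p(\Omega)$, $1\le p\le\infty$. Its norm is bounded in terms of $\Omega$ and the constants in (2.1).*

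*Proof.* The operator $P$ is self-adjoint on $L^2(\Omega,a\,dx)$, and

$$
|(Kv,v)|\le(K|v|,|v|)\le(1-c_0/a^+)\int_\Omega av^2.
$$

Thus $T=(1-\theta)P$ has norm at most $1-c_0/a^+$ on that space. Since $T$ also maps $L^1$ to $L^\infty$, we get $\|T^{n+2}\|_{L^1\to L^\infty}\le C(1-c_0/a^+)^n$. Hence $\sum_nT^n$ converges in operator norm on every $L^p$. ∎

### 2.2. The denoising model

Given a bounded noisy image $f$ and a measurable $\lambda:\Omega\to[0,\infty]$, the reconstruction solves

$$
\min_{u\in L^2(\Omega)}\ \mathcal E(u)=\frac14\|u\|_V^2+\frac12\int_\Omega\lambda(u-f)^2, \tag{2.2}
$$

with the convention $\infty\cdot0=0$. This is the model of [7] with $\mu=1/2$. Other values of $\mu$ amount to rescaling $\lambda$.

Let $\mathcal M^+$ be the cone of finite nonnegative measures on the patch $B_\rho$. For a bounded Borel function $f$ on $\mathbb R^d$ and $w\in\mathcal M^+$, define

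$$
\gamma_w(x,y)=\exp\Big(-\int_{B_\rho}D_\tau(x,y)\,dw(\tau)\Big)\mathbf 1_{B_\varepsilon}(x-y),\qquad D_\tau(x,y)=(f(x+\tau)-f(y+\tau))^2. \tag{2.3}
$$

Absolutely continuous measures give nonlocal means kernels, point masses at the origin give Yaroslavsky kernels, and sums of the two give the combined kernels of [7].

These kernels satisfy (2.1) uniformly for $w$ of bounded mass. Indeed, $\gamma_w$ is then uniformly positive for $x-y\in B_\varepsilon$. Moreover, for $\xi\in B_\varepsilon\setminus B_{\varepsilon/2}$ and an integer $n>2\operatorname{diam}(\Omega)/\varepsilon$,

$$
\|v\|\le\|v-v(\cdot+n\xi)\|_{L^2(\mathbb R^d)}\le n\|v-v(\cdot+\xi)\|_{L^2(\mathbb R^d)}.
$$

Squaring and integrating in $\xi$ gives the coercivity.

## 3. Optimization with respect to $\lambda$

In this section the kernels are fixed. We first rewrite the lower-level problem. We then study existence and optimality conditions, and finally compare with the penalized problem.

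### 3.1. Lower-level problem

To a weight $\lambda$ we associate

$$
\theta=\frac{\lambda}{\lambda+a},\qquad \zeta=\frac1{\lambda+a},
$$

with $\theta=1$ and $\zeta=0$ where $\lambda=\infty$. Note that $(1-\theta)P=\zeta K$.

**Theorem 3.1.** *Problem (2.2) has a unique solution. It is the function $u=U(\theta):=R_\theta(\theta f)$, characterized by*

$$
u=Pu+\theta r,\qquad r:=f-Pu, \tag{3.1}
$$

*and $\|u\|_\infty\le\|f\|_\infty$. The solutions for two weights $\lambda,\tilde\lambda$ satisfy*

$$
\tilde u-u=R_{\tilde\theta}[(\tilde\theta-\theta)r]=R_\theta[(\tilde\theta-\theta)\tilde r]. \tag{3.2}
$$

*In particular, $\|\tilde u-u\|_1\le C\|\tilde\theta-\theta\|_1$.*

*Proof.* By Lemma 2.1, equation (3.1) has a unique solution $u$. It is the limit of the iteration $v\mapsto\theta f+(1-\theta)Pv$ started at zero, and this iteration preserves the bound $\|v\|_\infty\le\|f\|_\infty$.

Equation (3.1) says that $Au+\lambda(u-f)=0$ where $\lambda<\infty$, and $u=f$ elsewhere. Thus $\mathcal E(u)<\infty$. If $\mathcal E(u+\phi)<\infty$, then $\phi=0$ where $\lambda=\infty$, and

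$$
\mathcal E(u+\phi)-\mathcal E(u)=\tfrac12(A\phi,\phi)+\tfrac12\int_\Omega\lambda\phi^2\ge\tfrac{c_0}2\|\phi\|^2.
$$

So $u$ is the unique minimizer. Subtracting two copies of (3.1) gives (3.2). ∎

**Lemma 3.2.** *Let $\gamma_n,\gamma$ satisfy (2.1) with common constants, and let $\gamma_n\to\gamma$ in $L^2(\Omega\times\mathbb R^d)$. If $0\le\theta_n\le1$ and $\theta_n\rightharpoonup\theta$ weakly-$*$ in $L^\infty(\Omega)$, then $U_n(\theta_n)\rightharpoonup U(\theta)$ in $L^2(\Omega)$.*

*Proof.* The functions $u_n=U_n(\theta_n)$ are uniformly bounded. Suppose that a subsequence converges weakly to $u$. We have $a_n\to a$ in $L^2$ and $K_n\to K$ in operator norm. Since $K$ is compact, $P_nu_n\to Pu$ strongly in $L^2$. We can therefore pass to the limit in $u_n=P_nu_n+\theta_n(f-P_nu_n)$, which gives $u=U(\theta)$. This identifies every weak cluster point. ∎

### 3.2. Bilevel problem

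Consider noisy images $f_1,\dots,f_N$ with kernels $\gamma_1,\dots,\gamma_N$. An index $i$ marks the objects belonging to the $i$th image. Fix $\Lambda\in(0,\infty]$ and let

$$
\mathcal C=\{\lambda:\Omega\to[0,\Lambda]\text{ measurable}\}.
$$

Given convex continuous losses $\ell_i:L^2(\Omega)\to\mathbb R$, the unpenalized problem is

$$
\min_{\lambda\in\mathcal C}\ j(\lambda)=\sum_{i=1}^N\ell_i(u_i(\lambda)). \tag{3.3}
$$

The *least-squares loss* is $\ell_i(u)=\frac12\|u-g_i\|^2$, where $g_i\in L^2(\Omega)$ is the ground truth.

The constraint on $\lambda$ reads $0\le\theta_i\le\Theta_i:=\Lambda/(\Lambda+a_i)$. For $t\in[0,1]$, the equality $\theta_i=t\Theta_i$ is equivalent to $\lambda=\Psi(a_i,t)$, where

$$
\Psi(a,t)=\frac{at}{1-t+a/\Lambda}. \tag{3.4}
$$

For $0<t<1$, this function is strictly increasing in $a$.

**Theorem 3.3.**

1. *If $a_1=\dots=a_N$ a.e., and in particular if $N=1$, then (3.3) has a solution for all convex continuous losses.*
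2. *Suppose that each $f_i$ is nonzero a.e. in $\Omega$ and that the degrees do not all coincide. Then there are $g_i\in L^\infty(\Omega)$ such that (3.3) has no solution for the strictly convex losses $\ell_i(u)=\frac12\|u-g_i\|_{H^{-1}(\Omega)}^2$.*

*Proof.* (1) All images share the same $\theta$ and $\Theta$. Along a subsequence of a minimizing sequence, $\theta_n\rightharpoonup\theta$ weakly-$*$, with $0\le\theta\le\Theta$. The weight $\lambda=\Psi(a,\theta/\Theta)$ belongs to $\mathcal C$, and $u_i(\lambda_n)\rightharpoonup u_i(\lambda)$ by Lemma 3.2. The losses are weakly lower semicontinuous, so $\lambda$ is optimal.

(2) Choose $i,k$ and $\delta>0$ such that

$$
E=\{a_i\ne a_k,\ |f_i|>\delta,\ |f_k|>\delta\}
$$

has positive measure. For a constant $t\in(0,1)$, put $g_l=U_l(t\Theta_l)$, $l=1,\dots,N$. Lemma 2.1 gives $\|g_l\|_\infty\le Ct$, and we fix $t$ with $Ct<\delta$.

Let $\lambda_n=\Lambda$ where the fractional part of $nx_1$ is less than $t$, and $\lambda_n=0$ elsewhere. Then $\theta_{l,n}\rightharpoonup t\Theta_l$ for every $l$. Lemma 3.2 and the compact embedding $L^2\subset H^{-1}$ give $j(\lambda_n)\to0$.

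A minimizer $\lambda$ would therefore satisfy $u_l(\lambda)=g_l$ for all $l$. On $E$ we have $f_l-P_lg_l\ne0$ for $l=i,k$, so (3.1) forces $\theta_l=t\Theta_l$ for both indices. Hence $\Psi(a_i,t)=\lambda=\Psi(a_k,t)$ on $E$, which is impossible. ∎

**Remark 1.** The proof suggests a remedy for training sets. If the $i$th image is given the fidelity weight $\lambda a_i$, then $\theta=\lambda/(1+\lambda)$ is common to all images. The argument for (1) then gives existence for arbitrary kernels.

### 3.3. Differentiability of the solution operator

Gâteaux differentiability was proved in [7]. A stronger statement follows directly from Lemma 2.1.

**Proposition 3.4.** *The map $\lambda\mapsto u$ extends to a real analytic map from a neighbourhood of the nonnegative cone of $L^\infty(\Omega)$ into $L^\infty(\Omega)$. Its derivative is $u'(\lambda)\phi=-(A+\lambda)^{-1}[\phi(u-f)]$.*

*Proof.* For bounded $\lambda\ge0$, the operator $A+\lambda=(a+\lambda)(I-(1-\theta)P)$ is invertible on $L^\infty$. Invertible operators form an open set on which inversion is analytic, and $u=(A+\lambda)^{-1}(\lambda f)$. ∎

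For the rest of Section 3 we use the least-squares loss. We need an expansion that is also valid for large changes of $\lambda$. For each image define the adjoint state $p$ and the function $e$ by

$$
p=\zeta(Kp+g-u),\qquad e=u-g-Kp. \tag{3.5}
$$

The first equation is uniquely solvable by Lemma 2.1. Where $\lambda$ is finite it reads $(A+\lambda)p=g-u$.

**Lemma 3.5.** *For all $\lambda,\tilde\lambda\in\mathcal C$,*

$$
j(\tilde\lambda)-j(\lambda)=\sum_i\Big[\int_\Omega e_i(\tilde\theta_i-\theta_i)\tilde r_i+\frac12\|\tilde u_i-u_i\|^2\Big].
$$

*Proof.* Omit the index and let $z=\tilde u-u$. Using $p=-\zeta e$ and then (3.2),

$$
(u-g,z)=(e,z)+(p,Kz)=(e,z-\zeta Kz)=(e,(\tilde\theta-\theta)\tilde r).
$$

Now expand $\frac12\|u-g+z\|^2$. ∎

### 3.4. Optimality system

**Theorem 3.6.** *Let $\lambda$ solve (3.3), and let $u_i,p_i$ satisfy (3.1) and (3.5). Then, for a.e. $x\in\Omega$,*

$$
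\lambda(x)\in\operatorname*{arg\,min}_{s\in[0,\Lambda]}H(x,s),\qquad
H(\cdot,s)=\frac12\sum_i\Big(P_iu_i+\frac{s}{s+a_i}r_i-g_i-K_ip_i\Big)^2. \tag{3.6}
$$

*For $N=1$, this condition is equivalent to*

$$
u=\operatorname{median}\{Pu,\ Pu+\Theta(f-Pu),\ g+Kp\}\quad\text{a.e.} \tag{3.7}
$$

*Proof.* Fix a rational $s\in[0,\Lambda]$. Let $\tilde\lambda=s$ on a measurable set $E$ and $\tilde\lambda=\lambda$ elsewhere. By Theorem 3.1, the function $V_i=P_i(\tilde u_i-u_i)$ satisfies $\|V_i\|_\infty\le C|E|$. Moreover,

$$
\tilde r_i=r_i-V_i,\qquad \tilde u_i-u_i=(\tilde\theta_i-\theta_i)r_i+(1-\tilde\theta_i)V_i.
$$

As $|E|\to0$, Lemma 3.5 gives

$$
\begin{aligned}
0\le j(\tilde\lambda)-j(\lambda)
&=\sum_i\int_E\Big[e_i(\tilde\theta_i-\theta_i)r_i+\tfrac12(\tilde\theta_i-\theta_i)^2r_i^2\Big]+o(|E|)\\
&=\int_E\big[H(x,s)-H(x,\lambda(x))\big]dx+o(|E|).
\end{aligned}
$$

If the last integrand were below $-1/n$ on a set of positive measure, small subsets $E$ of that set would give a contradiction. Continuity in $s$ now yields (3.6).

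For $N=1$, condition (3.6) says that $u(x)$ is the projection of $(g+Kp)(x)$ onto the interval with endpoints $Pu(x)$ and $(Pu+\Theta r)(x)$. This is (3.7). ∎

**Corollary 3.7.** *Let $N=1$ and $L=\|P\|_{L^2\to L^\infty}$. Suppose that $\lambda\in\mathcal C$ satisfies (3.7) and that, for some $\delta<1/2$ and $s_0\in(0,\infty]$,*

$$
\int_\Omega|e|\,(Ls-|r|)_+\le\delta s^2\qquad(0<s<s_0).
$$

*Then $j(\tilde\lambda)-j(\lambda)\ge(\frac12-\delta)\|\tilde u-u\|^2$ for all $\tilde\lambda\in\mathcal C$ with $\|\tilde u-u\|<s_0$. If $s_0=\infty$, then $\lambda$ is a global minimizer and the optimal reconstruction is unique.*

*Proof.* By (3.7), $e(\tilde\theta-\theta)r\ge0$ a.e. The integrand in Lemma 3.5 is therefore nonnegative where $r\tilde r>0$. Elsewhere,

$$
|\tilde r|=|\tilde r-r|-|r|\le(L\|\tilde u-u\|-|r|)_+.
$$

Apply the hypothesis with $s=\|\tilde u-u\|$. ∎

### 3.5. The vanishing penalty limit

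Let $\Omega$ be Lipschitz and $\Lambda<\infty$. We compare

$$
m_0=\inf_{\mathcal C}j\qquad\text{and}\qquad m_\beta=\min_{\lambda\in\mathcal C\cap H^1(\Omega)}\Big\{j(\lambda)+\frac\beta2\|\lambda\|_{H^1}^2\Big\},\quad\beta>0.
$$

The second problem is the one studied in [7]. By Theorem 3.1, $j$ is continuous on $\mathcal C$ for the $L^1$ norm. Hence the minimum is attained, by Rellich's theorem, and $m_\beta\to m_0$ as $\beta\to0$, by density of smooth weights.

If the degrees coincide, the proof of Theorem 3.3 shows that a subsequence of the penalized reconstructions converges weakly to an optimal one. Their distances to $(g_1,\dots,g_N)$ converge as well, so the convergence is strong.

To obtain rates, fix $\alpha\in(0,1]$, put $\Omega_\xi=\Omega\cap(\Omega-\xi)$, and define

$$
\begin{aligned}
\|\phi\|_{(\alpha)}&=\|\phi\|_\infty+\sup_{\xi\ne0}|\xi|^{-\alpha}\int_{\Omega_\xi}|\phi(x+\xi)-\phi(x)|\,dx,\\
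[\gamma]_\alpha&=\sup_{\xi\ne0}|\xi|^{-\alpha}\int_{\Omega_\xi}\int_{\mathbb R^d}|\gamma(x+\xi,y)-\gamma(x,y)|\,dy\,dx.
\end{aligned}
$$

Bounded functions of bounded variation have finite norm for $\alpha=1$. Since $s\mapsto e^{-s}$ is Lipschitz on $[0,\infty)$, we have $[\gamma_w]_\alpha<\infty$ whenever $f$ has finite $(\alpha)$-norm on $\Omega+B_\rho$.

**Theorem 3.8.** *Suppose that $\|f_i\|_{(\alpha)}$, $\|g_i\|_{(\alpha)}$ and $[\gamma_i]_\alpha$ are at most $M$. Then, for $0<\beta\le1$,*

$$
0\le m_\beta-m_0\le
\begin{cases}
C\beta^{\alpha/(2+\alpha)}&\text{if }a_1=\dots=a_N,\\
C\beta^{\alpha/(2+2\alpha)}&\text{in general.}
\end{cases}
$$

*The constant depends only on $M,N,\alpha,\Lambda,\Omega$ and the constants in (2.1).*

*Proof.* Fix any $\lambda\in\mathcal C$ and $h\in(0,1]$. All constants below are independent of both.

The norm $\|\cdot\|_{(\alpha)}$ is submultiplicative, and $\|K_i\psi\|_{(\alpha)}\le C\|\psi\|_\infty$. It follows that $a_i$, $1/a_i$, $\Theta_i$, $P_iu_i$ and $r_i$ have $(\alpha)$-norm at most $C$. Since the $g_i$ are bounded, $j$ is Lipschitz on $\mathcal C$ for the $L^1$ norm. Define

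$$
F(\cdot,s)=\frac12\sum_i\Big(P_iu_i+\frac s{s+a_i}r_i-g_i\Big)^2,
$$

so that $j(\lambda)=\int_\Omega F(x,\lambda(x))\,dx$.

*Step 1: a comparison estimate.* Suppose that $\hat\lambda\in\mathcal C$ satisfies, for all $i$ and $\phi$,

$$
\Big|\int_\Omega(\hat\theta_i-\theta_i)\phi\Big|\le Ch^\alpha\|\phi\|_{(\alpha)},\qquad
\int_\Omega F(x,\hat\lambda(x))\,dx\le j(\lambda)+Ch^\alpha. \tag{3.8}
$$

We claim that $j(\hat\lambda)\le j(\lambda)+Ch^\alpha$. Let $\phi_i=(\hat\theta_i-\theta_i)r_i$. By symmetry of $K_i$,

$$
\|K_i\phi_i\|_1=\sup_{\|\psi\|_\infty\le1}\int_\Omega(\hat\theta_i-\theta_i)\,r_i\,K_i\psi\le Ch^\alpha.
$$

By (3.2), $\hat u_i=u_i+\phi_i+R_{\hat\theta_i}[(1-\hat\theta_i)P_i\phi_i]$. Therefore

$$
\|\hat u_i-(P_iu_i+\hat\theta_ir_i)\|_1\le Ch^\alpha.
$$

All these functions are uniformly bounded, so the second inequality in (3.8) proves the claim.

*Step 2: equal degrees.* Let $\eta_h$ be an even nonnegative mollifier at scale $h$, and extend functions by zero before convolving. The $h$-neighbourhood of $\partial\Omega$ has measure $O(h)$, so $\|\phi*\eta_h-\phi\|_1\le Ch^\alpha\|\phi\|_{(\alpha)}$. By duality,

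$$
\Big|\int_\Omega(\psi*\eta_h-\psi)\phi\Big|\le Ch^\alpha\|\psi\|_\infty\|\phi\|_{(\alpha)}. \tag{3.9}
$$

Write $\theta=t\Theta$, and set $t_h=t*\eta_h$ and $\hat\lambda=\Psi(a,t_h)$. Then $\hat\theta=t_h\Theta$, and (3.9) gives the first inequality in (3.8).

For $s\in[0,1]$ we have $F(\cdot,\Psi(a,s))=F_0+F_1s+F_2s^2$, where $F_2\ge0$ and $\|F_k\|_{(\alpha)}\le C$. Jensen's inequality gives $t_h^2\le(t^2)*\eta_h$. Applying (3.9) to $\psi=t$ and $\psi=t^2$ yields the second inequality in (3.8).

Now put $a_h=c_0+(a-c_0)*\eta_h$ and $\tilde\lambda=\Psi(a_h,t_h)\in\mathcal C$. Since $\Psi$ is Lipschitz on $[c_0,a^+]\times[0,1]$,

$$
\|\tilde\lambda-\hat\lambda\|_1\le Ch^\alpha,\qquad|\nabla\tilde\lambda|\le C/h.
$$

Thus $m_\beta\le j(\lambda)+C(h^\alpha+\beta h^{-2})$. Choose $h=\beta^{1/(2+\alpha)}$ and take the infimum over $\lambda$.

*Step 3: arbitrary degrees.* Here we rearrange $\lambda$ instead of averaging it. On each cube $Q\subset\Omega$ of a grid of side $h$, let $\hat\lambda$ be the nondecreasing function of $x_1$ that has the same distribution as $\lambda|_Q$. Put $\hat\lambda=0$ outside these cubes. The uncovered part of $\Omega$ has measure $O(h)$.

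For a bounded Carathéodory function $G$ and fixed $x'\in Q$, the integrals over $Q$ of $G(x',\hat\lambda(\cdot))$ and $G(x',\lambda(\cdot))$ agree. Averaging in $x'$ gives

$$
\Big|\int_Q\big[G(x,\hat\lambda(x))-G(x,\lambda(x))\big]dx\Big|\le\frac2{|Q|}\iint_{Q\times Q}\sup_{s\in[0,\Lambda]}|G(x,s)-G(x',s)|\,dx\,dx'.
$$

Substituting $x'=x+\xi$ also gives

$$
\sum_Q\frac1{|Q|}\iint_{Q\times Q}|\phi(x)-\phi(x')|\,dx\,dx'\le Ch^\alpha\|\phi\|_{(\alpha)}.
$$

We apply these bounds to $G=F$ and to $G(x,s)=\phi(x)s/(s+a_i(x))$. Both depend on $x$ through functions of finite $(\alpha)$-norm, in a way that is Lipschitz uniformly in $s$. This proves (3.8).

Each cube contributes $O(h^{d-1})$ to the variation of $\hat\lambda$, so $|D\hat\lambda|(\mathbb R^d)\le C/h$. Let $\tilde\lambda=\hat\lambda*\eta_\delta\in\mathcal C$ with $\delta=h^{1+\alpha}$. Then

$$
\|\tilde\lambda-\hat\lambda\|_1\le C\delta/h=Ch^\alpha,\qquad
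\|\nabla\tilde\lambda\|^2\le\|\nabla\tilde\lambda\|_\infty\|\nabla\tilde\lambda\|_1\le Ch^{-2-\alpha}.
$$

Thus $m_\beta\le j(\lambda)+C(h^\alpha+\beta h^{-2-\alpha})$. Choose $h=\beta^{1/(2+2\alpha)}$ and take the infimum over $\lambda$. ∎

## 4. Optimization with respect to both weights

We now let $\gamma_i$ be the kernel (2.3) built from $f_i$ and a common measure $w$.

### 4.1. Lower-level problem

Put $\mathcal O=\{(x,y):x\in\Omega,\ x-y\in B_\varepsilon\}$.

**Lemma 4.1.** *If $w_n\rightharpoonup w$ weakly-$*$ in $\mathcal M^+$, then $\int D_\tau\,dw_n\to\int D_\tau\,dw$ and $\gamma_{w_n}\to\gamma_w$ in $L^2(\mathcal O)$.*

*Proof.* Translations are continuous in $L^2_{\rm loc}$ and $f$ is bounded. Hence $\tau\mapsto D_\tau$ is continuous from the compact set $B_\rho$ into $L^2(\mathcal O)$. By a partition of unity, this map is a uniform limit of finite sums $\sum_k\varphi_k(\tau)D_{\tau_k}$ with continuous $\varphi_k$. For such sums the first convergence is immediate. It passes to the uniform limit because the masses of $w_n$ are bounded. The second convergence follows since $s\mapsto e^{-s}$ is Lipschitz on $[0,\infty)$. ∎

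### 4.2. Bilevel problem

Let $\mathcal W\subset\mathcal M^+$ be nonempty and weak-$*$ compact. One example is the set of all measures of mass at most $W$. Another is the set $\{w\in Y:0\le w\le W\}$ of [7], for any closed subspace $Y$ of $L^2(B_\rho)$. We consider

$$
\min_{(\lambda,w)\in\mathcal C\times\mathcal W}\ j(\lambda,w)=\sum_{i=1}^N\ell_i(u_i(\lambda,w)). \tag{4.1}
$$

We use Stechkin's theorem [17]: *if $Z$ is a nonempty closed subset of a uniformly convex Banach space, then the points with exactly one nearest point in $Z$ contain a dense $G_\delta$ set.* The use of such results for control in coefficients goes back to Baranger [1].

**Theorem 4.2.**

1. *If $N=1$, then (4.1) has a solution for every convex continuous loss.*
2. *For every $N$, all convex continuous losses and every fixed $\lambda\in\mathcal C$, the minimum over $w\in\mathcal W$ is attained.*
3. *For every $N$, there is a dense $G_\delta$ set of ground truths in $L^2(\Omega)^N$ for which (4.1) with the least-squares loss has a solution, and all solutions give the same reconstructions.*

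*Proof.* Every sequence in $\mathcal W$ has a subsequence $w_n\rightharpoonup w\in\mathcal W$. By Lemma 4.1 and Section 2.2, the corresponding kernels satisfy the hypotheses of Lemma 3.2, and their degrees converge in $L^2$.

(1) Take a minimizing sequence with $w_n\rightharpoonup w$ and $\theta_n\rightharpoonup\theta$. The upper bounds $\Lambda/(\Lambda+a_{w_n})$ converge strongly, so $0\le\theta\le\Lambda/(\Lambda+a_w)$. Hence $\theta=\lambda/(\lambda+a_w)$ for some $\lambda\in\mathcal C$. Lemma 3.2 and weak lower semicontinuity show that $(\lambda,w)$ is optimal.

(2) For fixed $\lambda$, the functions $\lambda/(\lambda+a_{i,w_n})$ converge in $L^2$ to $\lambda/(\lambda+a_{i,w})$. We conclude in the same way.

(3) By Stechkin's theorem, it suffices to prove that

$$
Z=\{(u_1(\lambda,w),\dots,u_N(\lambda,w)):(\lambda,w)\in\mathcal C\times\mathcal W\}
$$

is closed in $L^2(\Omega)^N$. Suppose that $u_{i,n}=u_i(\lambda_n,w_n)\to u_i$ strongly. After extraction, $w_n\rightharpoonup w$, and the functions $u_{i,n}$, $a_{i,w_n}$ and $P_{i,w_n}u_{i,n}$ converge a.e. to $u_i$, $a_{i,w}$ and $P_{i,w}u_i$.

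Define $\lambda=\limsup_n\lambda_n\in\mathcal C$. For a.e. $x$, pass to the limit in the $N$ equations (3.1) along a subsequence for which $\lambda_n(x)\to\lambda(x)$. This gives $u_i=u_i(\lambda,w)$ for all $i$. ∎

### 4.3. Optimality system

**Theorem 4.3.** *For fixed $\lambda\in\mathcal C$, the map $w\mapsto u_i\in L^\infty(\Omega)$ extends real analytically to a total variation neighbourhood of $\mathcal M^+$. Suppose that $\mathcal W$ is convex and that $(\lambda,w)$ solves (4.1) with the least-squares loss. Then (3.1), (3.5) and (3.6) hold, and*

$$
\int_{B_\rho}\Phi\,dw=\max_{\tilde w\in\mathcal W}\int_{B_\rho}\Phi\,d\tilde w, \tag{4.2}
$$

*where $\Phi$ is the continuous function*

$$
\Phi(\tau)=\frac12\sum_i\iint\gamma_{i,w}(x,y)D_{i,\tau}(x,y)\,(u_i(x)-u_i(y))(p_i(x)-p_i(y))\,dy\,dx.
$$

*Proof.* We omit the index $i$. The exponent in (2.3) is a bounded linear map from signed measures into $L^\infty$. Therefore $\gamma_w$, $a_w$ and $K_w$ are analytic in $w$. So is $\zeta_w$, because

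$$
\zeta_{\tilde w}=\frac{\zeta_w}{1+\zeta_w(a_{\tilde w}-a_w)}.
$$

Equation (3.1) reads $u=f+\zeta_w(K_wu-a_wf)$, and $I-\zeta_wK_w$ is invertible on $L^\infty$ by Lemma 2.1. This proves analyticity.

Differentiating in a direction $\dot w$ gives $\dot u=\zeta(K\dot u-\dot Au)$. Here $\dot A$ is defined like $A$, with $\gamma$ replaced by $\dot\gamma=-\gamma_w\int D_\tau\,d\dot w$. As in Lemma 3.5,

$$
(u-g,\dot u)=(e,\dot u-\zeta K\dot u)=(p,\dot Au).
$$

Summing over the images, the derivative of $j$ is $-\int\Phi\,d\dot w$. Taking $\dot w=\tilde w-w$ yields (4.2). Continuity of $\Phi$ follows from that of $\tau\mapsto D_{i,\tau}$. Finally, Theorem 3.6 applies with $w$ fixed. ∎

**Remark 2.** If $\mathcal W=\{0\le w\le W\}$, then (4.2) gives $w=W$ a.e. on $\{\Phi>0\}$ and $w=0$ a.e. on $\{\Phi<0\}$. If only the mass is bounded, then $w$ is supported on the maximizers of $\Phi$.

## 5. Examples

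In this section $\Omega=(0,1)^d$, with $d\ge1$ arbitrary, and the loss is least squares. For $h=1/n$, let $\sigma_h$ be the $h$-periodic function of $x_1$ that equals $1$ on $(0,h/2)$ and $-1$ on $(h/2,h)$. It has a primitive that is bounded by $h/2$ and vanishes at $x_1=0$ and $x_1=1$. Hence

$$
\Big|\int_\Omega\sigma_h\phi\Big|\le\frac h2\|\partial_1\phi\|_1\qquad\text{for }\phi\in W^{1,1}(\Omega). \tag{5.1}
$$

Also, $\|h^\alpha\sigma_h\|_{(\alpha)}$ is bounded independently of $h$.

### 5.1. A training set without an optimal weight

**Theorem 5.1.** *There exist $\varepsilon,\rho,\Lambda\in(0,\infty)$, a constant patch weight $w_0>0$, and Lipschitz functions $f_1,f_2,g_1,g_2$ on $\Omega$ with the following property. If $\gamma_i$ is the nonlocal means kernel of $f_i$, extended by zero, then (3.3) has no solution.*

*Proof.* We construct a loss that pushes $\lambda$ towards the values $0$ and $\Lambda$ pointwise, and towards an equal mixture of the two on average. Set

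$$
b_1=1,\quad b_2=\tfrac14,\quad w_0=\tfrac8{15}\log12,\quad\rho=\varepsilon+1,\quad\Lambda=\tfrac13(2\varepsilon)^de^{-2w_0},
$$

where $\varepsilon\ge1$ will be large. In Steps 1–3 the constants $c,C>0$ do not depend on $\varepsilon$.

*Step 1: the noisy images.* Let $f$ be bounded and vanish outside $\Omega$. By the choice of $\rho$, its kernel for $x\in\Omega$ is $k_f(x-y)\mathbf 1_{B_\varepsilon}(x-y)$, where

$$
k_f(\xi)=\exp\big(-2w_0\|f\|^2+2w_0\varrho_f(\xi)\big),\qquad\varrho_f(\xi)=\int f(z)f(z+\xi)\,dz.
$$

We have $e^{-4w_0\|f\|^2}\le k_f\le1$, and $k_f=e^{-2w_0\|f\|^2}$ outside $B_1$. The degree $a_f=\int_{B_\varepsilon}k_f$ is constant, so $P_f$ is self-adjoint.

The function $\varrho_f$ is positive definite, with Fourier transform $|\hat f|^2$, and so all its powers are positive definite. Expanding the exponential, we find that $(P_f\phi,\phi)$ is at least a positive multiple of $\int|\hat f|^2|\hat\phi|^2$. Since $\hat f$ is entire,

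$$
(P_f\phi,\phi)>0\qquad\text{whenever }f\ne0\text{ and }\phi\ne0. \tag{5.2}
$$

Let $\mathcal B=\{v:\|v\|_\infty+\operatorname{Lip}(v)\le1\}$, a compact convex subset of $C(\overline\Omega)$. For $v\in\mathcal B$, the function $f=(b_i+v)\mathbf 1_\Omega$ has uniformly bounded supremum and variation. Thus $k_f$ is uniformly Lipschitz and $a_f\ge c\varepsilon^d$. The map

$$
v\mapsto P_f\Big(v+\frac{b_i}2\,\frac\Lambda{\Lambda+a_f}\Big)
$$

is continuous on $\mathcal B$. Its values have supremum and Lipschitz constant $O(\varepsilon^{-d})$, so it maps $\mathcal B$ into itself for large $\varepsilon$. By Schauder's theorem it has a fixed point $\bar v_i$. On $\Omega$ define

$$
f_i=b_i+\bar v_i,\qquad\bar u_i=\bar v_i+\tfrac12b_i\Theta_i.
$$

Then $P_i\bar u_i=\bar v_i$ and $f_i-P_i\bar u_i=b_i$, so $\bar u_i=U_i(\Theta_i/2)$.

As $\varepsilon\to\infty$, we have $\bar v_i\to0$ uniformly and $a_i/(2\varepsilon)^d\to e^{-2w_0b_i^2}$. Consequently,

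$$
q:=a_2/a_1\to12,\qquad\Theta_1\to\tfrac14.
$$

The norms of $P_i$ on $L^2$ and on $L^\infty$ are at most $1/a_i=O(\varepsilon^{-d})$.

*Step 2: a double well.* Regard $\theta_i=\lambda/(\lambda+a_i)$ as functions of a scalar $\lambda\in[0,\Lambda]$, and write $t=\lambda/\Lambda$. Define

$$
S(\lambda)=q+\theta_1-(q-1)\theta_1^2+\frac{\theta_2}{16},\qquad\kappa_1=-\frac12,\qquad\kappa_2=8S(\Lambda)>0,
$$

$$
H_0(\lambda)=\frac12\sum_ib_i^2\theta_i(\theta_i-2\kappa_i).
$$

Since $\theta_1=\theta_2\,(q-(q-1)\theta_1)$, we have $2H_0(\lambda)=\theta_2\,(S(\lambda)-S(\Lambda))$. The formula

$$
\Theta_i-\theta_i=\frac{a_i(\Lambda-\lambda)}{(\Lambda+a_i)(\lambda+a_i)}
$$

gives $\Theta_2-\theta_2\le q(\Theta_1-\theta_1)$. Therefore

$$
S(\lambda)-S(\Lambda)\ge(\Theta_1-\theta_1)\Big[(q-1)\Theta_1-1-\frac q{16}\Big].
$$

The bracket tends to $\frac{11}4-1-\frac34=1$. The ratios $a_1/\Lambda$ and $a_2/\Lambda$ tend to $3$ and $36$. For large $\varepsilon$ we conclude that

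$$
H_0(0)=H_0(\Lambda)=0,\qquad H_0(\lambda)\ge c\,t(1-t),\qquad0\le\theta_i(\Theta_i-\theta_i)\le C\,t(1-t). \tag{5.3}
$$

Put $\nu_i=1+\kappa_i-\Theta_i$. Then $\nu_1\to\frac14$ and $\nu_2\ge\kappa_2\ge8$, so $\nu_i\ge c$.

*Step 3: the ground truths.* Define the constants $\omega_i=b_i(\frac12\nu_i\Theta_i-\kappa_i)$ and the Lipschitz functions

$$
g_i=\bar v_i+\kappa_ib_i+P_i\omega_i.
$$

For $\lambda\in\mathcal C$, let $z_i=u_i-\bar u_i$ and $V_i=P_iz_i$. Equation (3.1) becomes

$$
u_i=\bar v_i+b_i\theta_i+(1-\theta_i)V_i,\qquad z_i=b_i(\theta_i-\tfrac12\Theta_i)+(1-\theta_i)V_i. \tag{5.4}
$$

Thus $u_i-g_i=X_i-P_i\omega_i$, where $X_i=b_i(\theta_i-\kappa_i)+(1-\theta_i)V_i$. The difference $X_i-z_i$ does not depend on $\lambda$. Hence $(X_i,P_i\omega_i)=(V_i,\omega_i)+\text{const}$.

We expand the squares and use the identity

$$
b_i(1-\theta_i)(\theta_i-\kappa_i)-\omega_i=\nu_ib_i(\theta_i-\tfrac12\Theta_i)+b_i\theta_i(\Theta_i-\theta_i).
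$$

With a constant $j_*$ independent of $\lambda$, this gives

$$
j(\lambda)=j_*+\int_\Omega H_0(\lambda)+\sum_i\Big[\nu_ib_i\int_\Omega V_i(\theta_i-\tfrac12\Theta_i)+b_i\int_\Omega V_i\theta_i(\Theta_i-\theta_i)+\tfrac12\|(1-\theta_i)V_i\|^2\Big]. \tag{5.5}
$$

By (5.2), $\|V_i\|^2\le\|P_i\|(P_iz_i,z_i)$. Together with (5.4), this yields

$$
b_i\int_\Omega V_i(\theta_i-\tfrac12\Theta_i)=(P_iz_i,z_i)-\int_\Omega(1-\theta_i)V_i^2\ge(1-\|P_i\|)(P_iz_i,z_i).
$$

Moreover, $\|V_i\|_\infty=O(\varepsilon^{-d})$. By (5.3), the second term in the bracket of (5.5) is therefore absorbed by $\int H_0$. We now fix $\varepsilon$ so large that

$$
j(\lambda)\ge j_*+c\int_\Omega t(1-t)+c\,(P_1z_1,z_1)\qquad\text{for all }\lambda\in\mathcal C. \tag{5.6}
$$

*Step 4: the infimum.* Let $\lambda_h=\Lambda\mathbf 1_{\{\sigma_h>0\}}$, so that $\theta_i-\frac12\Theta_i=\frac12\Theta_i\sigma_h$. By (3.2),

$$
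z_i=\tfrac12b_i\Theta_i\big(\sigma_h+R_{\theta_i}[(1-\theta_i)P_i\sigma_h]\big).
$$

Since $k_{f_i}$ is Lipschitz, (5.1) gives $\|P_i\sigma_h\|_\infty=O(h)$. Hence $\|V_i\|_\infty=O(h)$ and $z_i\rightharpoonup0$. The operator $\partial_1P_i$ has a bounded kernel and is compact, so $\partial_1V_i\to0$ in $L^2$. Applying (5.1) again gives $\int\sigma_hV_i=o(h)$. From (5.5) we obtain

$$
j(\lambda_h)=j_*+o(h). \tag{5.7}
$$

Thus $\inf j=j_*$. If this value were attained, (5.6) would give $\lambda\in\{0,\Lambda\}$ a.e. and, by (5.2), $z_1=0$. Then $V_1=0$, and (5.4) would give $\theta_1=\Theta_1/2$ a.e. This is a contradiction. ∎

### 5.2. Optimality of the rates

The constant in Theorem 3.8 is uniform on bounded sets of data. We show that no estimate with this uniformity has a better order. The data in the examples depend on $\beta$.

**Theorem 5.2.** *Let $\alpha\in(0,1]$. For $N=1$ and for $N=2$ there are fixed kernels with $[\gamma_i]_\alpha<\infty$ and constants $\Lambda,M,c\in(0,\infty)$ with the following property. For every sufficiently small $\beta>0$, there are data with $\|f_i\|_{(\alpha)},\|g_i\|_{(\alpha)}\le M$ such that*

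$$
m_\beta-m_0\ge c\beta^{\alpha/(2+\alpha)}\quad(N=1),\qquad m_\beta-m_0\ge c\beta^{\alpha/(2+2\alpha)}\quad(N=2).
$$

*Proof. One image.* Take $\gamma(x,y)=\mathbf 1_{B_1}(x-y)$, $\Lambda=a=2^d$, $f=h^\alpha\sigma_h$ and $g=1$. Then $Pu=2^{-d}\int u$. Integrating (3.1) gives

$$
\int_\Omega u=\chi\int_\Omega\theta f,\qquad\chi=\Big(1-2^{-d}\int_\Omega(1-\theta)\Big)^{-1}\in[1,2].
$$

We have $j=\frac12-\int u+\frac12\|u\|^2$ and $|u|\le h^\alpha$. The weight $\Lambda\mathbf 1_{\{\sigma_h>0\}}$ therefore shows that

$$
m_0\le\tfrac12-\tfrac14h^\alpha+\tfrac12h^{2\alpha}.
$$

For $\lambda\in\mathcal C\cap H^1$ we have $|\nabla\theta|\le|\nabla\lambda|$, so (5.1) gives $|\int u|\le h^{1+\alpha}\|\nabla\lambda\|$. By Young's inequality,

$$
m_\beta\ge\frac12-\frac{h^{2+2\alpha}}{2\beta}.
$$

Choose the largest $h=1/n$ with $h^{2+\alpha}\le\beta/4$. Then $m_\beta-m_0\ge\frac18h^\alpha-\frac12h^{2\alpha}$, which proves the first bound.

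*Two images.* Take the data of Theorem 5.1, with loss $j$, and replace $g_1$ by $g_1+h^\alpha\sigma_h$. Up to an additive constant, which cancels in $m_\beta-m_0$ and which we drop, the new loss is

$$
j(\lambda)-h^\alpha\int_\Omega\sigma_hu_1.
$$

For $\lambda=\lambda_h$, equations (5.1) and (5.4) give $\int\sigma_hu_1=\frac12\Theta_1+O(h)$. By (5.7),

$$
m_0\le j_*-\tfrac12\Theta_1h^\alpha+o(h^\alpha). \tag{5.8}
$$

For the lower bound we use the Modica–Mortola argument [13]. Let $G$ be the multiple of $\int_0^t\sqrt{s(1-s)}\,ds$ with $G(1)=1$. For $\lambda=\Lambda t\in\mathcal C\cap H^1$, inequality (5.6) and Young's inequality give

$$
j(\lambda)+\frac\beta2\|\lambda\|_{H^1}^2\ge j_*+c_1\int_\Omega t(1-t)+c_1\sqrt\beta\,\|\nabla G(t)\|_1.
$$

As functions of $t$, both $\theta_1$ and $\Theta_1G$ are Lipschitz, and they agree at $0$ and $1$. Hence $|\theta_1-\Theta_1G(t)|\le Ct(1-t)$. In the formula $u_1=P_1u_1+\theta_1r_1$, the functions $P_1u_1$ and $r_1$ are bounded and Lipschitz uniformly in $\lambda$. So (5.1) yields

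$$
\Big|\int_\Omega\sigma_hu_1\Big|\le C_1\Big(h+h\|\nabla G(t)\|_1+\int_\Omega t(1-t)\Big).
$$

Choose the largest $h=1/n$ with $C_1h^{1+\alpha}\le c_1\sqrt\beta$. For small $\beta$ we also have $C_1h^\alpha\le c_1$. The last two displays then give $m_\beta\ge j_*-C_1h^{1+\alpha}$. Together with (5.8), this shows that $m_\beta-m_0\ge ch^\alpha$, which is the second bound. ∎
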